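\documentclass[parskip=half]{scrartcl}

\title{The Cost of Coordination in One-Round Parallel Bernoulli Factory MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage[colorlinks, citecolor=blue, urlcolor=blue]{hyperref}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\law}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
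\maketitle

\begin{abstract}
  The Cascading 2-coin algorithm of Stumpf-F\'etizon and Gon\c{c}alves makes an exact Barker decision by merging $n$ coins into one whose odds are the product of theirs. For fair coins it takes $n^{2}$ flips on average. We determine how far this merge can be parallelised in a single round, in which $m \geq 2$ workers each flip $n/m$ black-box coins and then report once. If the workers share no randomness, parallelism gains at most a constant: under any exact protocol and on every input, the average worker makes more than $n^{2}/19$ flips in expectation, however large $m$ is. If they share one random integer, the speed-up is linear: for coin probabilities bounded away from 0 and 1, an explicit exact algorithm finishes in expected time $O(n^{2}/m)$. For such coins we also find the whole trade-off. With a $B$-valued shared seed and error at most $\varepsilon \leq 1/16$, the optimal expected number of flips is of order $n^{2}$ times the $(B-1)$-fold iterated logarithm of $\min\{m, \log(1/\varepsilon)\}$, truncated below at 1. Hence about $\log^{*} m$ seed values are necessary and sufficient for exact merging at quadratic cost. The gap between seeded and seedless protocols persists for exact fusion of sub-posterior samples on any fixed finite space.
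  \par\vskip\baselineskip\noindent
  \textbf{MSC2020 subject classifications:} Primary 62-08; Secondary 65C05, 68Q17
\end{abstract}

\section{Introduction to Parallel Bernoulli Factory MCMC}
\label{sec:intro}

An accept-reject Markov chain needs only a coin that lands heads with the acceptance probability. \emph{Bernoulli factory MCMC} builds that coin from other coins, which makes Barker's algorithm \cite{barker} available for posteriors whose density cannot be evaluated \cite{glr}. When the likelihood has many factors, the direct construction takes exponential time. Stumpf-F\'etizon and Gon\c{c}alves \cite{sg} overcome this with the \emph{Cascading 2-coin algorithm} (C2C). It divides the factors into batches, builds a Barker coin for each batch, and merges these \emph{leaf coins} along a binary tree. In regular models, the cost of the merge is quadratic in the number of leaves.

It is natural to try to spread this cost over many processors. Parallel execution is put forward in \cite{sg} as an advantage of the C2C, and a roughly fivefold speed-up is reported there for 64 leaves on 52 threads. The leaves must, however, be synchronised again and again during a single decision. At the other extreme, \emph{embarrassingly parallel} methods let each machine work in isolation and combine the results once \cite{nwx}, usually at the price of an approximation. \emph{Fusion} methods \cite{dpr, chan} avoid the approximation by evaluating the sub-posterior densities and their derivatives, which is not possible for intractable likelihoods. This leaves open whether the exact merge can be made embarrassingly parallel, and at what cost.

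The existing theory of Bernoulli factories does not settle the matter. The existence theorems \cite{ko, pls} and the efficient constructions, such as \cite{np, dhkn}, place all coins under the control of one algorithm. The closest lower bound that we know of is the quadratic bound of \cite{zcd} for exact minibatch Metropolis-Hastings. It compares two targets and does not depend on how the work is distributed. Separations between private and shared randomness are known in distributed inference \cite{act}, but there each party holds one sample and the length of its message is limited. Here messages and computation are unrestricted, and the only scarce resource is the flip.

We show that the answer depends on a very small amount of shared randomness. Consider $m$ workers with equal shares of $n$ leaf coins, which they can access only by flipping. If each reports once and they share no randomness, an exact merge costs order $mn^{2}$ flips, so that adding workers does not reduce the work of the average worker. One random integer, drawn before any flip, brings the total down to order $n^{2}$. Between these two cases, each additional value of the seed replaces the overhead by its logarithm. Our lower bounds hold on every input, and the upper bounds match them when the leaf probabilities are bounded away from 0 and 1.

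Several ingredients are borrowed. Barker's decision can be read as the sign of the log-odds plus logistic noise, and \cite{bdh, seita} obtain approximate tests by letting estimation error supply all or part of that noise. We make this idea exact by using the gamma estimator of Huber \cite{huber}, whose error law is known, and mixing over its shape parameter. The mixture is an infinite version of Cumani's canonical form for phase-type distributions \cite{cumani}, and it plays the role that the Kolmogorov law plays in the normal scale mixture for the logistic \cite{am}. Our lower bound is a finite-difference relative of the Bhattacharyya bounds \cite{bhatt}. It is driven by the complex poles of the logistic function, which also obstruct unbiased estimation under Gaussian noise \cite{stefanski}.

Sections~\ref{sec:merge} and~\ref{sec:coord} set out the problem. Section~\ref{sec:alg} gives two explicit algorithms, one with a seed and one without. Section~\ref{sec:complexity} contains the lower bounds and the general trade-off, and Section~\ref{sec:fusion} passes from coins to finite parameter spaces. Proofs are collected in the appendices.

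\subsection{The Merge Problem}
\label{sec:merge}

Fix the current and proposed states of the chain, and write $\sigma(x) = 1/(1 + e^{-x})$. Throughout, $n$ is the number of leaf coins, which is $2^{\ell}$ in the notation of \cite{sg}.

\begin{assumption}[Leaf coins]
  \label{ass:coins}
  There are $n$ coins with unknown probabilities $r_{i} = \sigma(\delta_{i}) \in (0, 1)$. They can be accessed only by flipping, and all flips are independent. The Barker acceptance probability is
  \begin{equation}
    \sigma(\Delta), \qquad \Delta = \delta_{0} + \sum_{i=1}^{n} \delta_{i},
  \end{equation}
  where the known constant $\delta_{0}$ collects any tractable terms.
\end{assumption}

This is the access that the merge stage of the C2C has to its leaves, and we assume it in all results about coins. We write $r = (r_{1}, \dots, r_{n})$ and $\rho_{i} = \min\{r_{i}, 1 - r_{i}\}$. We say that the coins are \emph{fair} if $\delta_{0} = \dots = \delta_{n} = 0$.

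Each node of the C2C requests one output from each of its two children, and repeats until the two agree. For fair coins this takes $n^{2}$ flips in expectation \cite[Proposition 4]{sg}. Running the two children concurrently does not divide that cost by the number of processors, because the faster child waits for the slower one at every level.

\begin{proposition}[Duration of the fork-join C2C]
  \label{prop:span}
  Let $n = 2^{\ell} \geq 2$ fair coins have one processor each, and let a flip take unit time. If each loop of the C2C starts both children and waits for both, with no flips made in advance, then its expected duration is at least $\frac{3}{4} n^{\log_{2}(8/3)} \geq \frac{3}{4} n^{1.41}$.
\end{proposition}

A linear speed-up would give duration $O(n)$. We will reach it with a single fork and a single join.

\subsection{The Coordination Problem}
\label{sec:coord}

Let the coins be partitioned into non-empty blocks $I_{1}, \dots, I_{m}$ of sizes $g_{1}, \dots, g_{m}$, where $m \geq 2$. The blocks are \emph{equal} if $g_{j} = n/m$ for all $j$.

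\begin{definition}[One-round protocol]
  \label{def:protocol}
  A \emph{one-round protocol} draws a \emph{seed} $S$, whose law does not depend on $r$, and gives it to all parties. Worker $j$ then flips coins in $I_{j}$, choosing each flip and the time to stop from $S$, its private randomness and its own earlier flips. For every $r$ it stops almost surely, after $N_{j}$ flips, and sends an arbitrary message to a coordinator. The coordinator outputs 0 or 1 as a randomised function of $S$ and the messages.

  The \emph{work} is $W(r) = \sum_{j} \E_{r}[N_{j}]$. The protocol has \emph{error} at most $\varepsilon$ if $|\Prob_{r}[\text{output } 1] - \sigma(\Delta)| \leq \varepsilon$ for all $r$, and it is \emph{exact} if $\varepsilon = 0$. It is \emph{$B$-valued} if $S$ takes at most $B$ values, with $B = \infty$ standing for an arbitrary seed. It is \emph{seedless} if $B = 1$.
\end{definition}

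A seedless protocol describes machines that run independently and hand over everything they have seen. Such machines can estimate $\Delta$ to constant accuracy with $O(n^{2})$ flips in total when the $\rho_{i}$ are bounded below. An exact decision occasionally needs a much better estimate than that, and the estimate of a sum improves greatly only if all of its terms improve. The workers must therefore make their rare large efforts on the same occasions. The seed tells them when to do so.

\section{One-Round Merge Algorithms}
\label{sec:alg}

If $\xi$ is standard logistic, then $\Prob[\Delta + \xi > 0] = \sigma(\Delta)$. We will have each worker report the log-odds of its block with an error of prescribed law, chosen so that the errors add up to $\xi$.

\subsection{Gamma Races with Prescribed Error}
\label{sec:race}

The \emph{gamma race} of shape $k \in \N = \{1, 2, \dots\}$ applies Huber's estimator \cite{huber} to both faces of a coin. Flip coin $i$ until it has shown at least $k$ heads and $k$ tails, advancing a clock by an independent $\mathrm{Exp}(1)$ variable at each flip. Let $T^{1}$ and $T^{0}$ be the clock readings at the $k$th head and the $k$th tail, and return
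\begin{equation}
  \textsc{Race}(i, k) = \log(T^{0}/T^{1}).
\end{equation}
Heads and tails form independent Poisson processes, so $G = r_{i} T^{1}$ and $G' = (1 - r_{i}) T^{0}$ are independent $\mathrm{Gamma}(k, 1)$ variables. The race thus returns $\delta_{i} + \log(G'/G)$, and its error has characteristic function
\begin{equation}
  \label{eq:cf}
  \frac{|\Gamma(k + \ii t)|^{2}}{\Gamma(k)^{2}} = \prod_{a \geq k} \Bigl(1 + \frac{t^{2}}{a^{2}}\Bigr)^{-1}.
\end{equation}
The number of flips $\nu$ satisfies
\begin{equation}
  \label{eq:racecost}
  \E[\nu] = \E[\max\{T^{0}, T^{1}\}] \leq \frac{k + \frac{1}{2}\E|G - G'|}{\rho_{i}} \leq \frac{k + \sqrt{k}}{\rho_{i}} \leq \frac{2k}{\rho_{i}}.
\end{equation}

For $A \subseteq \N$, define
\begin{equation}
  L_{A}(s) = \prod_{a \in A} (1 + s/a^{2})^{-1}, \qquad \kappa_{A} = \int_{0}^{\infty} L_{A}(s) \dd s,
\end{equation}
and call a variable with characteristic function $L_{A}(t^{2})$ an \emph{$A$-noise}. It is a sum of independent Laplace variables with scales $1/a$, $a \in A$. Since $L_{\N}(t^{2}) = \pi t / \sinh \pi t$, an $\N$-noise is standard logistic.

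Two or more races with fixed shapes can never be completed to a logistic error, because the product of their characteristic functions decays faster than $L_{\N}(t^{2})$. Random shapes remove this obstacle. Given a block of $g$ coins and an integer $M \geq 0$, start every coin at shape 1 and deal out $M$ increments in turn. The $i$th coin then has shape
\begin{equation}
  \label{eq:shapes}
  k_{i}(M) = 1 + \lceil (M - i + 1)/g \rceil \leq 2 + M/g, \qquad (i = 1, \dots, g).
\end{equation}
The right law for $M$ has a closed form. Put $\beta_{k}(a) = \binom{2k}{k+a} / \binom{2k}{k}$, which is zero for $a > k$.

\begin{proposition}[Error shaping]
  \label{prop:shape}
  Let $g \in \N$. Let $A \subset \N$ be finite and non-empty, with $c_{a} = \prod_{b \in A \setminus \{a\}} b^{2}/(b^{2} - a^{2})$, or let $A = \{h, 2h, 3h, \dots\}$ for some $h \in \N$, with $c_{jh} = 2(-1)^{j-1}$. Then
  \begin{equation}
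    \label{eq:law}
    \Prob[M < gk + v] = \sum_{a \in A,\, a \leq k} c_{a}\, \beta_{k}(a)^{g - v} \beta_{k+1}(a)^{v}, \qquad (k \geq 0,\ 0 \leq v < g)
  \end{equation}
  defines a probability law $\law(g, A)$ on $\{0, 1, 2, \dots\}$, with $\E[M] \leq \kappa_{A} g^{2}$. If $M \sim \law(g, A)$, then
  \begin{equation}
    \sum_{i=1}^{g} \textup{\textsc{Race}}(i, k_{i}(M)) - \sum_{i=1}^{g} \delta_{i}
  \end{equation}
  is an $A$-noise, whatever the coin probabilities.
\end{proposition}

The sum in \eqref{eq:law} is finite and does not involve the coins, so $M$ can be drawn in advance by inversion. We will need two values of $\kappa_{A}$:
\begin{equation}
  \label{eq:kappa}
  \kappa_{\{a, b\}} = \frac{a^{2} b^{2} \log(b^{2}/a^{2})}{b^{2} - a^{2}} \leq ab, \qquad
  \kappa_{\N} = \frac{2}{\pi^{2}} \int_{0}^{\infty} \frac{u^{2} \dd u}{\sinh u} = \frac{7 \zeta(3)}{\pi^{2}} < 0.853.
\end{equation}
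The first inequality says that the logarithmic mean of $a^{2}$ and $b^{2}$ is at least their geometric mean.

\subsection{The Seeded Merge}
\label{sec:seeded}

Applying Proposition~\ref{prop:shape} to all $n$ coins at once, with $A = \N$, gives Algorithm~\ref{alg:seeded}. Each worker receives one integer and returns one real number, and there is nothing to tune.

\begin{algorithm}
  \begin{algorithmic}
    \State $M \sim \law(n, \N)$ \Comment{the seed; shapes follow \eqref{eq:shapes} with $g = n$}
    \For{$j = 1, \dots, m$ in parallel}
    \State $Y_{j} \gets \sum_{i \in I_{j}} \textsc{Race}(i, k_{i}(M))$
    \EndFor
    \State \Return $1\{\delta_{0} + Y_{1} + \dots + Y_{m} > 0\}$
  \end{algorithmic}
  \caption{Seeded one-round merge.}
  \label{alg:seeded}
\end{algorithm}

\begin{theorem}[Linear speed-up with a seed]
  \label{thm:seeded}
  Algorithm~\ref{alg:seeded} is exact. With $\bar{k} = 2 + 7\zeta(3) n / \pi^{2}$, its work satisfies
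  \begin{equation}
    W(r) \leq \bigl(\bar{k} + \bar{k}^{1/2}\bigr) \sum_{i=1}^{n} \rho_{i}^{-1}.
  \end{equation}
  If the blocks are equal and $\rho_{i} \geq \rho$ for all $i$, then $\E_{r}[\max_{j} N_{j}] \leq 6 n^{2} / (\rho m)$.
\end{theorem}

For fair coins the work is at most $(1.71 + o(1)) n^{2}$, against $n^{2}$ for the C2C. With one processor per coin, the expected duration is at most $12n$, against at least $\frac{3}{4} n^{1.41}$ in Proposition~\ref{prop:span}. The bound involves each leaf separately, so it needs no shuffling of the data and no control of the odds of larger subsamples.

\subsection{The Seedless Merge}
\label{sec:seedless}

Without a seed, the errors of different workers are independent. We can still divide the Laplace components of the logistic law among them. In Algorithm~\ref{alg:seedless}, worker $j$ supplies those with $a = 2j - 1$ and $a = 2j$, and the coordinator supplies the rest. We give each worker two components because $\kappa_{A}$ is infinite for a singleton.

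\begin{algorithm}
  \begin{algorithmic}
    \For{$j = 1, \dots, m$ in parallel}
    \State $M_{j} \sim \law(g_{j}, \{2j - 1, 2j\})$ \Comment{private; shapes are dealt within $I_{j}$}
    \State $Y_{j} \gets \sum_{i \in I_{j}} \textsc{Race}(i, k_{i}(M_{j}))$
    \EndFor
    \State $G, G' \sim \mathrm{Gamma}(2m + 1, 1)$ independently
    \State \Return $1\{\delta_{0} + Y_{1} + \dots + Y_{m} + \log(G'/G) > 0\}$
  \end{algorithmic}
  \caption{Seedless one-round merge.}
  \label{alg:seedless}
\end{algorithm}

\begin{proposition}[Cost of the seedless merge]
  \label{prop:seedless}
  Algorithm~\ref{alg:seedless} is exact, and
  \begin{equation}
    \E_{r}[N_{j}] \leq 8 j^{2} g_{j} \sum_{i \in I_{j}} \rho_{i}^{-1}, \qquad (j = 1, \dots, m).
  \end{equation}
\end{proposition}

For fair coins and equal blocks, this bound is of order $n^{2}$ for most workers, which is the cost of the entire serial merge. We show next that no seedless protocol does better by more than a constant factor.

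\section{Complexity Analysis}
\label{sec:complexity}

Both of our lower bounds come from one inequality. Given the seed, disjoint groups of workers act independently. If we move the log-odds of $k$ groups up or down and take the $k$th mixed difference of the output probability, the result is therefore bounded by a product of $k$ total variation distances. Each of these is small unless the group makes many flips. The same difference of the target is a $k$th difference of $\sigma$, which the poles at $\pm \ii\pi$ make large.

\begin{proposition}[Mixed-difference inequality]
  \label{prop:diff}
  Consider a one-round protocol with error at most $\varepsilon$, and fix $r \in (0, 1)^{n}$. For odd $k$, take $k$ disjoint non-empty groups of workers that together omit at least one worker. Let group $h$ hold $n_{h}$ coins, and let $W_{h}(S)$ be its expected number of flips under $r$, given the seed. Then, for every $\eta > 0$,
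  \begin{equation}
    \label{eq:diff}
    \E\biggl[\prod_{h=1}^{k} \min\biggl\{1, \frac{\eta \sqrt{W_{h}(S)}}{2 n_{h}}\biggr\}\biggr] + 2\varepsilon \geq \frac{4\, k!\, \eta^{k}}{(\pi^{2} + k^{2} \eta^{2})^{(k+1)/2}}.
  \end{equation}
\end{proposition}

The case $k = 1$ is the familiar two-point argument and yields only a quadratic bound. The dependence on $m$ comes from large $k$.

\subsection{Seedless Cost Analysis}
\label{sec:lower}

Define the \emph{load} of worker $j$ as $\E_{r}[N_{j}] / g_{j}^{2}$. This is its expected cost in units of one C2C merge of $g_{j}$ fair coins. Letting $\eta \to 0$ in \eqref{eq:diff} constrains the whole sequence of loads.

\begin{theorem}[Bounded speed-up without a seed]
  \label{thm:seedless}
  Consider an exact seedless one-round protocol with $m \geq 2$ workers. For every $r \in (0, 1)^{n}$ and every $j \leq m$, the $j$th smallest load is at least $4j^{2}/(e\pi)^{2}$. If the blocks are equal, then for every $r$,
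  \begin{equation}
    \frac{W(r)}{m} \geq \frac{4 n^{2}}{e^{2} \pi^{2}} > \frac{n^{2}}{19}.
  \end{equation}
\end{theorem}

On fair coins, no number of isolated workers with equal blocks can therefore be 19 times faster than the C2C on one processor. On the same input, worker $j$ of Algorithm~\ref{alg:seedless} has load at most $16 j^{2}$. Its uneven division of labour, which came from the product formula for $\sinh$, is thus optimal up to a constant for every rank $j$ at once.

\subsection{Seed Size Analysis}
\label{sec:tradeoff}

Two questions remain. One is how much of a seed is needed, and the other is whether Theorem~\ref{thm:seedless} survives a small error. They have a common answer. Let $\Log x = \max\{1, \log x\}$, and let $\Log^{(b)}$ be its $b$-fold iterate, with $\Log^{(0)} x = x$.

\begin{theorem}[Work, seed size and error]
  \label{thm:tradeoff}
  Let $m \geq 2$ workers have equal blocks, let $B \in \N \cup \{\infty\}$, and let $0 \leq \varepsilon \leq 1/16$. Put
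  \begin{equation}
    Q = \min\{m, \log_{4}(1/\varepsilon)\}, \qquad \Lambda = \Log^{(B-1)} Q,
  \end{equation}
  where $Q = m$ if $\varepsilon = 0$ and $\Lambda = 1$ if $B = \infty$. There are universal constants $c, C > 0$ such that:
  \begin{itemize}
    \item every $B$-valued one-round protocol with error at most $\varepsilon$ has $W(r) \geq c \Lambda n^{2}$ for every $r$;
    \item some $B$-valued one-round protocol with error at most $\varepsilon$ has $W(r) \leq C \Lambda n \sum_{i} \rho_{i}^{-1}$ for every $r$.
  \end{itemize}
\end{theorem}

The iterated logarithm arises as follows. Taking $\eta = \pi/k$ in \eqref{eq:diff} shows that, for each odd $k \leq Q - 1$, the seed must call for work of order $kn^{2}$ with probability at least $4^{-k}/2$. If the mean work is to stay small, each level of effort can then be at most exponentially larger than the one below it, and the top level must reach order $Q$. For the upper bound we use just such a tower of levels. At each level the coordinator approximately undoes the workers' Laplace noise with a differential operator, as in \cite{ht}. The remaining error is exponentially small, and the next level is called just often enough to correct it.

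\begin{remark}[The lower bounds are local]
  If $\Delta = 0$ at $r$, the proof of Theorem~\ref{thm:seedless} uses exactness only on an arbitrarily small neighbourhood of $r$. The proof of Theorem~\ref{thm:tradeoff} then uses the error bound only where each $\delta_{i}$ has moved by at most $2\pi/n$. Both bounds therefore hold at fair coins even for protocols that are promised $|\delta_{i}| \leq 2\pi/n$ for all $i$. They are not caused by conflict between batches of data.
\end{remark}

\subsection{Synthesis}
\label{sec:synth}

For equal blocks and leaf probabilities bounded away from 0 and 1, the optimal work of a one-round merge is as follows.
\begin{itemize}
  \item Without a seed, it is $\Theta(mn^{2})$ for an exact decision, and $\Theta(n^{2} \min\{m, \log(1/\varepsilon)\})$ at error $\varepsilon \leq 1/16$.
  \item For an exact decision, one shared biased bit lowers it to $\Theta(n^{2} \log m)$, a three-valued seed to $\Theta(n^{2} \log\log m)$, and so on.
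  \item Exact merging at cost $O(n^{2})$ is possible if and only if $B \geq \log^{*} m - O(1)$, where $\log^{*} m$ is the number of logarithms needed to bring $m$ down to at most 1.
\end{itemize}
Since broadcasting an integer is cheap, Algorithm~\ref{alg:seeded} is the natural choice within MCMC. It can be placed on top of any of the leaf constructions in \cite{sg}.

\section{Application to Exact Fusion on Finite Spaces}
\label{sec:fusion}

Merging coins is the two-point case of the fusion problem, which is to draw from a normalised product of sub-posteriors. The lack of guarantees for fusion as the number of sub-posteriors grows is pointed out in \cite{sg}. Our results give the exact order when the parameter space is finite, there is one round, and the sub-posteriors can only be sampled.

Let $p_{1}, \dots, p_{n}$ be strictly positive laws on $\{1, \dots, q\}$, $q \geq 2$. In Definition~\ref{def:protocol}, replace flips by independent draws from the $p_{i}$. Call a protocol exact if, for all such laws, it outputs $x$ with probability $f_{x}(\ell)$, where
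\begin{equation}
  f_{x}(z) = \frac{e^{z_{x}}}{\sum_{y} e^{z_{y}}}, \qquad \ell_{x} = \sum_{i=1}^{n} \log p_{i}(x).
\end{equation}
Proposition~\ref{prop:shape} lets the coordinator obtain $Y_{x} = \ell_{x} + \xi_{x}/4$ with independent standard logistic $\xi_{x}$. For general $q$ we cancel this noise by adding imaginary noise, a device used for Gaussian errors in \cite{stefanski}. The coordinator draws independent $U_{x} \sim \mathrm{Unif}(-\pi, \pi)$ and outputs $x$ with probability
\begin{equation}
  \label{eq:complex}
  \operatorname{Re} f_{x}(Y + \ii U/4).
\end{equation}
The factor $1/4$ ensures that these numbers are non-negative.

\begin{proposition}[One-round fusion]
  \label{prop:fusion}
  Let $m \geq 2$ workers have equal blocks, and put $H = \sum_{i, x} p_{i}(x)^{-1}$. There is an exact one-round protocol with work at most $15 n H$, and an exact seedless one with work at most $64 m n H$. Conversely, on every input, each exact one-round protocol has work at least $c n^{2}$, with $c$ as in Theorem~\ref{thm:tradeoff}, and each exact seedless one has work at least $m n^{2}/19$.
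\end{proposition}

Suppose that each machine holds one sub-posterior, that $q$ is fixed, and that all $p_{i}(x)$ are bounded below. Then one exact draw from the full posterior, obtained in one round, takes $\Theta(m^{3})$ sub-posterior draws if the machines run independently, and $\Theta(m^{2})$ if they share a seed.

\section{Discussion}
\label{sec:discussion}

The repeated synchronisation in the C2C can be replaced by one message before the computation and one after it, at a constant factor in work. The first message says nothing about the data, yet without it the work grows in proportion to the number of workers.

The lower bounds have three limits of scope. They count calls to black-box coins or samplers, so they do not apply to methods that evaluate densities, such as those of \cite{dpr, chan}, or that exploit the inner workings of a leaf. They concern one round, since a protocol with two could use the first to distribute a seed. Finally, they concern Barker's acceptance probability. A pseudo-marginal chain \cite{ar} can collect its likelihood estimates from isolated workers, but it does not reproduce the marginal Barker transition. The analogy drawn in \cite{sg} between the quadratic costs of the two approaches therefore does not extend to seedless parallel computation.

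We have counted flips and assumed exact real arithmetic, and we have not run computer experiments. The constants in Theorem~\ref{thm:tradeoff} are far from optimal. We also do not know whether the constant $14\zeta(3)/\pi^{2}$ that Theorem~\ref{thm:seeded} gives for fair coins is the best possible in one round when there are many workers.

\appendix

\section{Proofs of Main Text Results}
\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:span}}

\begin{proof}
  Let $D_{\ell}$ and $D'_{\ell}$ be independent durations of calls at height $\ell$, and put $u_{\ell} = \E[\max\{D_{\ell}, D'_{\ell}\}]$, so that $u_{0} = 1$. Exchanging heads and tails throughout a call preserves its duration and reverses its output. The output is therefore fair and independent of the duration. It follows that $D_{\ell}$ is a sum of $K$ independent copies of $\max\{D_{\ell-1}, D'_{\ell-1}\}$, where $K$ is geometric with mean 2 and independent of the summands. Hence $\E[D_{\ell}] = 2u_{\ell-1}$. Conditioning on the loop counts $K, K'$ of two calls and using Jensen's inequality,
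  \begin{equation}
    u_{\ell} \geq \E[\max\{K, K'\}]\, u_{\ell-1} = \tfrac{8}{3} u_{\ell-1}.
  \end{equation}
  Thus $\E[D_{\ell}] \geq 2 (8/3)^{\ell-1} = \frac{3}{4} n^{\log_{2}(8/3)}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:shape}}

\begin{proof}
  Let $\mu_{u} = \lceil u/g \rceil^{2}$ for $u \geq 1$, so that each square is listed $g$ times. For $l \geq 0$ and $s \geq 0$, put
  \begin{equation}
    \Phi_{l}(s) = \prod_{u > l} (1 + s/\mu_{u})^{-1}, \qquad F_{l}(\lambda) = \prod_{u > l} (1 - \lambda/\mu_{u}).
  \end{equation}
  If $M = l = gk + v$ with $0 \leq v < g$, then $v$ coins have shape $k + 2$ and the others have shape $k + 1$. By \eqref{eq:cf}, the total error then has characteristic function $\Phi_{l}(t^{2})$. The telescoping product $\prod_{j > k} (1 - a^{2}/j^{2}) = \beta_{k}(a)$ shows that \eqref{eq:law} reads
  \begin{equation}
    \Prob[M < l] = \sum_{a \in A} c_{a} F_{l}(a^{2}),
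  \end{equation}
  where $F_{l}(a^{2}) = 0$ for $l < ga$. We must show that the increments $w_{l} = \sum_{a} c_{a} (F_{l+1} - F_{l})(a^{2})$ are non-negative and that
  \begin{equation}
    \label{eq:mixture}
    \sum_{l \geq 0} w_{l} \Phi_{l}(s) = L_{A}(s).
  \end{equation}
  Setting $s = 0$ then shows that they sum to 1. We begin with finite $A$.

  \emph{The mixture identity.} Fix $\lambda = a^{2}$ and put $H_{l} = F_{l}(\lambda) \Phi_{l}(s) = \prod_{u > l} (\mu_{u} - \lambda)/(\mu_{u} + s)$. Then
  \begin{equation}
    (F_{l+1} - F_{l})(\lambda)\, \Phi_{l}(s) = \frac{\lambda H_{l+1}}{\mu_{l+1} + s} = \frac{\lambda}{\lambda + s} (H_{l+1} - H_{l}).
  \end{equation}
  Since $H_{0} = 0$ and $H_{l} \to 1$, the sum over $l$ is $a^{2}/(a^{2} + s)$. The partial fraction expansion $L_{A}(s) = \sum_{a} c_{a} a^{2}/(a^{2} + s)$ gives \eqref{eq:mixture}.

  \emph{Positivity.} For $V \subseteq A$ and a function $F$, define the signed divided difference
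  \begin{equation}
    [V]F = \sum_{a \in V} \frac{F(a^{2})}{\prod_{b \in V \setminus \{a\}} (b^{2} - a^{2})}.
  \end{equation}
  Because $(F_{l+1} - F_{l})(\lambda) = \lambda F_{l+1}(\lambda)/\mu_{l+1}$, the weight $w_{l}$ is a positive multiple of $[A]F_{l+1}$. Fix $N \geq g \max A$ and put $F_{l, N}(\lambda) = \prod_{l < u \leq N} (1 - \lambda/\mu_{u})$. We claim that $[V]F_{l, N} \geq 0$ for all $V \subseteq A$, and argue by downward induction on $l$. For $l = N$ the function is constant, and $[V]1$ is 1 for a singleton and 0 otherwise. For the step from $l$ to $l - 1$, let $V$ be non-empty with least element $a$. If $a^{2} > \mu_{l}$, then $l < gb \leq N$ for all $b \in V$, so $F_{l-1, N}(b^{2}) = 0$ for all such $b$. If $a^{2} \leq \mu_{l}$, write $1 - \lambda/\mu_{l} = (1 - a^{2}/\mu_{l}) + (a^{2} - \lambda)/\mu_{l}$ to obtain
  \begin{equation}
    [V]F_{l-1, N} = \Bigl(1 - \frac{a^{2}}{\mu_{l}}\Bigr) [V]F_{l, N} + \frac{1}{\mu_{l}} [V \setminus \{a\}]F_{l, N} \geq 0.
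  \end{equation}
  This proves the claim, and letting $N \to \infty$ gives $w_{l} \geq 0$.

  \emph{The mean.} For $l \geq 1$ we have $\sum_{u > l} 1/\mu_{u} \leq g^{2} \sum_{u > l} u^{-2} \leq g^{2}/l$. Hence $\Phi_{l}(s) \geq e^{-s g^{2}/l}$ and $\int_{0}^{\infty} \Phi_{l} \geq l/g^{2}$. Integrating \eqref{eq:mixture} gives $\E[M] \leq \kappa_{A} g^{2}$.

  \emph{Infinite $A$.} Apply the above to $A_{N} = \{h, 2h, \dots, Nh\}$. The coefficient of $jh$ is
  \begin{equation}
    \prod_{b \leq N,\, b \neq j} \frac{b^{2}}{b^{2} - j^{2}} = 2(-1)^{j-1} \beta_{N}(j) \to 2(-1)^{j-1}, \qquad (N \to \infty),
  \end{equation}
  so the distribution functions converge pointwise to \eqref{eq:law}. For $N \geq 2$ the means are at most $\kappa_{A_{2}} g^{2} < \infty$, so the laws are tight and their limit is a probability law. As $0 \leq \Phi_{l}(s) \leq 1$, identity \eqref{eq:mixture} passes to the limit, and the bound on the mean follows from it as before.
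\end{proof}

\subsection{Proof of Theorem \ref{thm:seeded}}

\begin{proof}
  By Proposition~\ref{prop:shape}, $\delta_{0} + \sum_{j} Y_{j} - \Delta$ is standard logistic, so the algorithm is exact. All shapes are at most $K = 2 + M/n$, and $\E[K] \leq \bar{k}$ by \eqref{eq:kappa}. The bound on the work follows from \eqref{eq:racecost} and Jensen's inequality.

  Now let the blocks be equal and $\rho_{i} \geq \rho$. The number of flips in a race of shape $k$ is the maximum of two negative binomial waiting times, each of variance at most $k/\rho^{2}$. The variance of a maximum is at most the sum of the variances, so this number has variance at most $2k/\rho^{2}$. Given $M$ the races are independent, and
  \begin{equation}
    \E[\max_{j} N_{j} \mid M] \leq \max_{j} \E[N_{j} \mid M] + \Bigl(\sum_{j} \operatorname{Var}[N_{j} \mid M]\Bigr)^{1/2} \leq \frac{2nK}{\rho m} + \frac{\sqrt{2nK}}{\rho}.
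  \end{equation}
  Since $n \geq 2$, we have $\E[K] \leq 2n$. The expectation is thus at most $4n^{2}/(\rho m) + 2n/\rho \leq 6n^{2}/(\rho m)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:seedless}}

\begin{proof}
  The error of worker $j$ is a $\{2j - 1, 2j\}$-noise. By \eqref{eq:cf}, the coordinator adds a $\{2m + 1, 2m + 2, \dots\}$-noise. These are independent, so their sum is standard logistic and the algorithm is exact. By \eqref{eq:shapes} and \eqref{eq:kappa}, each shape used by worker $j$ has mean at most $2 + 2j(2j - 1) g_{j} \leq 4j^{2} g_{j}$. The cost follows from \eqref{eq:racecost}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:diff}}

\begin{proof}
  Change the probability of one coin of an omitted worker so that $\Delta = 0$. This does not affect the behaviour of the $k$ groups, and so leaves the $W_{h}(S)$ unchanged. For $u \in \{-1, 1\}^{k}$, add $u_{h} \eta / n_{h}$ to the log-odds of each coin in group $h$, and let $P(u)$ be the resulting probability of output 1. Define
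  \begin{equation}
    Z = 2^{-k} \sum_{u} u_{1} \cdots u_{k} \, (2P(u) - 1), \qquad
    Z^{*} = 2^{-k} \sum_{u} u_{1} \cdots u_{k} \tanh\Bigl(\frac{\eta}{2} \sum_{h} u_{h}\Bigr).
  \end{equation}
  Since $2\sigma(x) - 1 = \tanh(x/2)$, we have $|Z - Z^{*}| \leq 2\varepsilon$.

  \emph{Upper bound on $|Z|$.} Condition on $S$. The transcript of a group consists of its private randomness and its flips. Let $\mathbb{P}_{h}^{0}$ be its law before the shift, and $\mathbb{P}_{h}^{\pm}$ its laws after the two possible shifts. The function $\log(1 + e^{x})$ has second derivative at most $1/4$, so the Kullback-Leibler divergence between coins whose log-odds differ by $v$ is at most $v^{2}/8$. The chain rule for sequential experiments gives
  \begin{equation}
    \mathrm{KL}(\mathbb{P}_{h}^{0} \,\|\, \mathbb{P}_{h}^{\pm}) \leq \frac{\eta^{2} W_{h}(S)}{8 n_{h}^{2}}.
  \end{equation}
  Only the expected number of flips under $\mathbb{P}_{h}^{0}$ enters here. By Pinsker's inequality $\|\mathbb{P} - \mathbb{P}'\|_{1} \leq \sqrt{2 \mathrm{KL}}$ and the triangle inequality, the signed measure $\chi_{h} = (\mathbb{P}_{h}^{+} - \mathbb{P}_{h}^{-})/2$ satisfies
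  \begin{equation}
    \|\chi_{h}\|_{1} \leq \min\biggl\{1, \frac{\eta \sqrt{W_{h}(S)}}{2 n_{h}}\biggr\}.
  \end{equation}
  Given $S$, the groups are independent of one another and of the omitted workers, whose law $\mathbb{P}_{\mathrm{rest}}$ does not depend on $u$. Let $\psi \in [0, 1]$ be the probability of output 1 given the seed and all transcripts. Expanding the product measure shows that
  \begin{equation}
    Z = \E\biggl[\int (2\psi - 1) \dd(\chi_{1} \otimes \dots \otimes \chi_{k} \otimes \mathbb{P}_{\mathrm{rest}})\biggr],
  \end{equation}
  and therefore $|Z| \leq \E[\prod_{h} \|\chi_{h}\|_{1}]$.

  \emph{Lower bound on $|Z^{*}|$.} We use the expansion $\tanh(x/2) = 2 \sum_{v} (x - \ii\pi v)^{-1}$, summed symmetrically over the odd integers $v$. The formula for the $k$th difference of $1/(x - z)$ with step $2\eta$ gives, for odd $k$,
  \begin{equation}
    2^{-k} \sum_{u} \frac{u_{1} \cdots u_{k}}{\eta \sum_{h} u_{h} - z} = \frac{-k!\, \eta^{k}}{\prod_{j=0}^{k} (\eta(2j - k) - z)} = \frac{-k!\, \eta^{k}}{\prod_{j = 1, 3, \dots, k} (z^{2} - j^{2} \eta^{2})}.
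  \end{equation}
  At $z = \ii\pi v$ this is real, and its sign does not depend on $v$. Keeping only $v = \pm 1$,
  \begin{equation}
    |Z^{*}| = \sum_{v \text{ odd}} \frac{2\, k!\, \eta^{k}}{\prod_{j = 1, 3, \dots, k} (\pi^{2} v^{2} + j^{2} \eta^{2})} \geq \frac{4\, k!\, \eta^{k}}{(\pi^{2} + k^{2} \eta^{2})^{(k+1)/2}}.
  \end{equation}
  The claim follows from $|Z| + 2\varepsilon \geq |Z^{*}|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:seedless}}

\begin{proof}
  Let $\lambda_{1} \leq \dots \leq \lambda_{m}$ be the ordered loads. For odd $k \leq m - 1$, apply Proposition~\ref{prop:diff} to the $k$ least loaded workers, each forming its own group. The seed is constant and $\varepsilon = 0$, so all these loads are positive. Dividing by $\eta^{k}$ and letting $\eta \to 0$ gives $\prod_{h \leq k} (\sqrt{\lambda_{h}}/2) \geq 4\, k!/\pi^{k+1}$. Hence
  \begin{equation}
    \label{eq:geomean}
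    (\lambda_{1} \cdots \lambda_{k})^{1/k} \geq \frac{4}{\pi^{2}} \Bigl(\frac{4\, k!}{\pi}\Bigr)^{2/k} \geq \frac{4 (k + 2)^{2}}{e^{2} \pi^{2}}.
  \end{equation}
  By Stirling's bound $k! \geq \sqrt{2\pi k}\, (k/e)^{k}$, the last step reduces to $\sqrt{32k/\pi} \geq (1 + 2/k)^{k}$. For $k = 1, 3, 5$ the left side exceeds $3.1$, $5.5$ and $7.1$, while the right side is at most $3$, $4.7$ and $5.4$. For $k \geq 7$ the left side exceeds $e^{2}$.

  Given $j \leq m$, let $k$ be the largest odd number not exceeding $\min\{j, m - 1\}$. Then $k + 2 \geq j$, and $\lambda_{j}$ is at least the geometric mean in \eqref{eq:geomean}. This proves the first claim. For the second, take $j = m$. The average of all loads is at least the average of the $k$ smallest, and hence at least $4m^{2}/(e\pi)^{2}$. Multiplying by $(n/m)^{2}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tradeoff}}

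\begin{proof}[Proof of the lower bound]
  Fix $r$ with $W(r) < \infty$, and put
  \begin{equation}
    X = \frac{158}{n^{2}} \E_{r}\Bigl[\sum_{j} N_{j} \Bigm| S\Bigr], \qquad \bar{x} = \E[X].
  \end{equation}
  Let $k \leq Q - 1$ be odd. Form $k$ groups of $\lfloor (m - 1)/k \rfloor \geq m/(2k)$ workers each, so that $n_{h} \geq n/(2k)$, and take $\eta = \pi/k$. By Stirling's bound, the right side of \eqref{eq:diff} is at least $(4/\sqrt{\pi}) (e\sqrt{2})^{-k} \geq 2 \cdot 4^{-k}$. By the inequality of arithmetic and geometric means and $16\pi^{2} < 158$,
  \begin{equation}
    \prod_{h=1}^{k} \frac{\eta \sqrt{W_{h}(S)}}{2 n_{h}} \leq \prod_{h=1}^{k} \frac{\pi \sqrt{W_{h}(S)}}{n} \leq \Bigl(\frac{X}{16k}\Bigr)^{k/2}.
  \end{equation}
  The expectation in \eqref{eq:diff} is therefore at most $4^{-k} + \Prob[X > k]$. As $\varepsilon \leq 4^{-k-1}$, we obtain
  \begin{equation}
    \label{eq:tail}
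    \Prob[X > k] \geq \tfrac{1}{2}\, 4^{-k}, \qquad (k \text{ odd},\ 1 \leq k \leq Q - 1).
  \end{equation}
  Since $Q \geq 2$, we may take $k = 1$, which gives $\bar{x} \geq 1/8$ and settles the case $B = \infty$.

  For finite $B$, let $x_{1} < x_{2} < \cdots$ be the at most $B$ values that $X$ takes with positive probability. Put $z_{b} = \max\{x_{b}, \bar{x}\}$ and $y_{b} = 3z_{b} + 5$. Suppose that $x_{b} \leq Q - 3$. Applying \eqref{eq:tail} to an odd $k \in [x_{b}, x_{b} + 2]$ gives $\Prob[X > x_{b}] \geq 4^{-x_{b}}/32$. So $x_{b+1}$ exists, and Markov's inequality gives $x_{b+1} \leq 32\, \bar{x}\, 4^{x_{b}}$. Consequently
  \begin{equation}
    y_{b+1} \leq 96\, z_{b} 4^{z_{b}} + 5 \leq 101 (4e)^{z_{b}} \leq e^{y_{b}}.
  \end{equation}
  It follows that there is a first $b \leq B$ with $x_{b} > Q - 3$, and for it $y_{b} \geq 3Q - 4 \geq Q$. Taking $b - 1$ logarithms and using $x_{1} \leq \bar{x}$,
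  \begin{equation}
    \Lambda \leq \Log^{(b-1)} Q \leq y_{1} = 3\bar{x} + 5 \leq 43\, \bar{x}.
  \end{equation}
  Thus $W(r) = n^{2} \bar{x}/158 \geq \Lambda n^{2}/7000$.
\end{proof}

\begin{proof}[Proof of the upper bound]
  Theorem~\ref{thm:seeded} covers $B = \infty$, so let $B$ be finite. Define
  \begin{equation}
    d_{1} = \lceil 3\Lambda \rceil, \qquad d_{b+1} = 4^{d_{b}}, \qquad a_{b} = \bigl\lceil 128 \sqrt{m d_{b}}\, \bigr\rceil.
  \end{equation}
  The seed takes the value $b$ with probability $w_{b} = 4 \cdot 16^{-d_{b-1}}$ for $2 \leq b \leq B$, and the value 1 with the remaining probability $w_{1} > 0$.

  \emph{The workers.} Given $S = b$, each worker independently uses Proposition~\ref{prop:shape} with $A = \{a_{b}, a_{b} + 1\}$ and reports the sum of its races. By \eqref{eq:shapes} and \eqref{eq:kappa}, each shape has conditional mean at most $2 + (n/m)\, a_{b}(a_{b} + 1) \leq 2 + 130^{2} n d_{b}$. Moreover,
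  \begin{equation}
    \sum_{b} w_{b} d_{b} \leq d_{1} + 4 \sum_{b < B} 4^{-d_{b}} \leq 5\Lambda.
  \end{equation}
  With \eqref{eq:racecost}, this gives the stated work.

  \emph{The coordinator.} Let $Y$ be $\delta_{0}$ plus the sum of the reports. Given $S = b$, the error $Y - \Delta$ is a sum of $2m$ independent Laplace variables, with characteristic function $1/P_{b}(t^{2})$, where
  \begin{equation}
    P_{b}(s) = \Bigl(1 + \frac{s}{a_{b}^{2}}\Bigr)^{m} \Bigl(1 + \frac{s}{(a_{b} + 1)^{2}}\Bigr)^{m} = \sum_{k \geq 0} e_{b,k} s^{k}.
  \end{equation}
  We have $e_{b,1} \leq 2m/a_{b}^{2} \leq 2^{-13}/d_{b}$ and $e_{b,k} \leq e_{b,1}^{k}/k!$. Since $(2k)!/k! \leq (2k)^{k}$,
  \begin{equation}
    \label{eq:coef}
    (2k)!\, e_{b,k} \leq 2^{-12k}, \qquad (0 \leq k \leq d_{b}).
  \end{equation}
  Let $R_{b}$ denote convolution with the law of this error. Put $\D = -\mathrm{d}^{2}/\mathrm{d}x^{2}$, $V_{b} = \sum_{k < d_{b}} e_{b,k} \D^{k}$ and $T_{b} = R_{b} V_{b}$. These operators commute on smooth bounded functions with bounded derivatives of every order. Starting from $E_{0} = 0$, define the functions
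  \begin{equation}
    \psi_{b} = V_{b} (\sigma + E_{b-1}/w_{b}), \qquad E_{b} = (I - T_{b}) (w_{b} \sigma + E_{b-1}).
  \end{equation}
  The coordinator outputs 1 with probability $\psi_{S}(Y)$. Provided that $0 \leq \psi_{b} \leq 1$, the probability of output 1, as a function of $\Delta$, is
  \begin{equation}
    \sum_{b=1}^{B} w_{b} R_{b} \psi_{b} = \sum_{b=1}^{B} (w_{b} \sigma + E_{b-1} - E_{b}) = \sigma - E_{B}.
  \end{equation}

  \emph{The residuals.} We claim that, pointwise and for all $k \geq 0$ and $b \geq 1$,
  \begin{equation}
    \label{eq:residual}
    |\D^{k} E_{b}| \leq 2 \cdot 16^{-d_{b}}\, 4^{k} (2k)!\, \sigma'.
  \end{equation}
  Unrolling the recursion gives $E_{b} = \sum_{j \leq b} w_{j} \prod_{l=j}^{b} (I - T_{l}) \sigma$. Fix $j$ and put $D = \sum_{l=j}^{b} d_{l}$. By Lemmas~\ref{lem:deriv} and~\ref{lem:deconv},
  \begin{equation}
    \Bigl|\D^{k} \prod_{l=j}^{b} (I - T_{l}) \sigma\Bigr| \leq (2k + 2D)! \prod_{l=j}^{b} (2 e_{l, d_{l}})\, \sigma'.
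  \end{equation}
  The $d_{l}$ at least double at each step, so $d_{j} + \dots + d_{l} \leq 2d_{l}$. Repeated use of $(2x + 2y)! \leq 4^{x+y} (2x)! (2y)!$ gives
  \begin{equation}
    (2k + 2D)! \leq 4^{k} (2k)!\, 16^{d_{b}} \prod_{l=j}^{b} 16^{d_{l}} (2d_{l})!.
  \end{equation}
  By \eqref{eq:coef}, $2 \cdot 16^{d_{l}} (2d_{l})!\, e_{l, d_{l}} \leq 2 \cdot 256^{-d_{l}} \leq 1$. Keeping only the factor with $l = b$ and using $\sum_{j} w_{j} \leq 1$ proves \eqref{eq:residual}.

  \emph{Validity and error.} By \eqref{eq:coef}, \eqref{eq:residual}, Lemma~\ref{lem:deriv} and the choice of $w_{b}$,
  \begin{equation}
    |\psi_{b} - \sigma| \leq \Bigl(\sum_{k \geq 1} 2^{-12k} + \frac{1}{2} \sum_{k \geq 0} 2^{-10k}\Bigr) \sigma' \leq \sigma' \leq \min\{\sigma, 1 - \sigma\},
  \end{equation}
  so $0 \leq \psi_{b} \leq 1$. Finally, $4^{3 \Log y} \geq 3y$ for $y \geq 1$, so by induction $d_{b} \geq 3 \Log^{(B-b)} Q$, and in particular $d_{B} \geq 3Q$. If $Q = m$, then $d_{B}$ exceeds the degree of $P_{B}$, so $T_{B} = I$ and $E_{B} = 0$. Otherwise $Q = \log_{4}(1/\varepsilon)$, and \eqref{eq:residual} gives $|E_{B}| \leq 16^{-3Q} \leq \varepsilon$.
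\end{proof}

\subsection{Proof of Proposition \ref{prop:fusion}}

\begin{proof}
  Given shapes $k_{i,x}$, draw from $p_{i}$ with an exponential clock until each state $x$ has appeared at least $k_{i,x}$ times. Let $T_{i,x}$ be the time of its $k_{i,x}$th appearance. By Poisson thinning, the $p_{i}(x) T_{i,x}$ are independent $\mathrm{Gamma}(k_{i,x}, 1)$ variables. The expected number of draws is $\E[\max_{x} T_{i,x}] \leq \sum_{x} k_{i,x}/p_{i}(x)$. With auxiliary independent $G_{i,x} \sim \mathrm{Gamma}(k_{i,x}, 1)$, the variable $\log(G_{i,x}/T_{i,x})$ equals $\log p_{i}(x)$ plus an error with characteristic function \eqref{eq:cf}. We may therefore apply Proposition~\ref{prop:shape} independently for each $x$.

  In the seeded protocol, the seed consists of independent $M_{x} \sim \law(n, 4\N)$. The shapes have mean at most $2 + 16 \kappa_{\N} n \leq 15n$. In the seedless protocol, worker $j$ uses $A = \{8j - 4, 8j\}$, and the coordinator adds $\frac{1}{4} \log(G'/G)$ with fresh $\mathrm{Gamma}(2m + 1, 1)$ variables for each $x$. The shapes have mean at most $2 + 8j(8j - 4) n/m \leq 64mn$. In both cases the work is as claimed, and the summed reports are $Y_{x} = \ell_{x} + \xi_{x}/4$ with independent standard logistic $\xi_{x}$.

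  If $|\operatorname{Im} z_{y}| < \pi/2$ for all $y$, then $\sum_{y} e^{z_{y}}$ has positive real part, so $f_{x}$ is holomorphic there. If $|\operatorname{Im} z_{y}| \leq \pi/4$ for all $y$, then $|f_{x}(z)| \leq \sqrt{2}$. Its numerator and denominator then both have argument in $[-\pi/4, \pi/4]$, so $\operatorname{Re} f_{x}(z) \geq 0$. As $\sum_{x} f_{x} = 1$, the numbers \eqref{eq:complex} form a probability vector. Applying Lemma~\ref{lem:complex} to one coordinate at a time gives $\E[f_{x}(\ell + (\xi + \ii U)/4)] = f_{x}(\ell)$, so both protocols are exact.

  For the lower bounds, fix an exact protocol and an input $p$. Given coins with arbitrary probabilities $r_{i}$, run the protocol and answer each request for a draw with one flip. Return state 1 on heads, and a private draw from $p_{i}(\cdot \mid x \neq 1)$ on tails. The protocol then outputs state 1 with probability $\sigma(\Delta)$, where
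  \begin{equation}
    \delta_{0} = -\log \sum_{x \neq 1} \prod_{i=1}^{n} \frac{p_{i}(x)}{1 - p_{i}(1)}.
  \end{equation}
  This is an exact protocol for coins with the same seed, and its work at $r_{i} = p_{i}(1)$ equals the original work at $p$. Theorems~\ref{thm:seedless} and~\ref{thm:tradeoff} apply.
\end{proof}

\section{Further Lemmas}
\label{sec:lemmata}

\begin{lemma}[Derivatives of the logistic function]
  \label{lem:deriv}
  For $k \geq 1$, $|\sigma^{(k)}| \leq k!\, \sigma'$. For any symmetric random variable $\xi$, $\E[\sigma'(x + \xi)] \leq \sigma'(x) \E[\cosh \xi]$.
\end{lemma}
\begin{proof}
  Write $\bar{\sigma} = 1 - \sigma$. Then $\sigma' = \sigma\bar{\sigma}$ and $(\sigma^{a} \bar{\sigma}^{b})' = a \sigma^{a} \bar{\sigma}^{b+1} - b \sigma^{a+1} \bar{\sigma}^{b}$. By induction, $\sigma^{(k)}$ is a combination of monomials $\sigma^{a} \bar{\sigma}^{b}$ with $a, b \geq 1$ and $a + b = k + 1$, whose coefficients have absolute sum at most $k!$. Each such monomial is at most $\sigma'$. For the second claim, $\log \sigma'$ is concave with slope $v = 1 - 2\sigma(x) \in [-1, 1]$ at $x$. Hence $\sigma'(x + \xi) \leq \sigma'(x) e^{v\xi}$, and by symmetry $\E[e^{v\xi}] = \E[\cosh v\xi] \leq \E[\cosh \xi]$.
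\end{proof}

\begin{lemma}[Truncated deconvolution]
  \label{lem:deconv}
  Let $\lambda_{1}, \dots, \lambda_{N} > 0$ and $P(s) = \prod_{u} (1 + s/\lambda_{u}) = \sum_{k} e_{k} s^{k}$, with $e_{1} \leq 1/2$. Let $R$ be convolution with the law whose characteristic function is $1/P(t^{2})$, and let $\D = -\mathrm{d}^{2}/\mathrm{d}x^{2}$. For every $d \geq 1$, on smooth bounded functions with bounded derivatives of every order,
  \begin{equation}
    I - R \sum_{k < d} e_{k} \D^{k} = e_{d} \D^{d} \tilde{R},
  \end{equation}
  where $\tilde{R}$ is convolution with a probability law and $\tilde{R}\sigma' \leq 2\sigma'$.
\end{lemma}
\begin{proof}
  We have $R = \prod_{u} R_{u}$, where $R_{u}$ is convolution with the Laplace law of scale $\lambda_{u}^{-1/2}$. Two integrations by parts give $R_{u}(I + \D/\lambda_{u}) = I$, so $R P(\D) = I$. If $d > N$, both sides of the claim vanish and we take $\tilde{R} = I$. Otherwise, sort the subsets of $\{1, \dots, N\}$ of size at least $d$ by the set $U$ of their $d$ smallest elements. This gives
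  \begin{equation}
    \sum_{k \geq d} e_{k} s^{k} = s^{d} \sum_{|U| = d} \ \prod_{u \in U} \lambda_{u}^{-1} \prod_{u > \max U} (1 + s/\lambda_{u}).
  \end{equation}
  Substituting $\D$ for $s$ and applying $R$ proves the identity, with
  \begin{equation}
    \tilde{R} = e_{d}^{-1} \sum_{|U| = d} \ \prod_{u \in U} \lambda_{u}^{-1} \prod_{u \leq \max U} R_{u}.
  \end{equation}
  This is a convex combination of convolutions with symmetric laws. Each of them has $\E[\cosh \xi] \leq \prod_{u} (1 - 1/\lambda_{u})^{-1} \leq (1 - e_{1})^{-1} \leq 2$, and Lemma~\ref{lem:deriv} completes the proof.
\end{proof}

For polynomials, the next identity is a form of the moment representation of the Bernoulli polynomials \cite{sun}.

\begin{lemma}[Cancelling logistic noise]
  \label{lem:complex}
  Let $\phi$ be bounded on the strip $|\operatorname{Im} z| \leq \pi$ and holomorphic on a wider open strip. If $\xi$ is standard logistic and $U \sim \mathrm{Unif}(-\pi, \pi)$ is independent of it, then $\E[\phi(\xi + \ii U)] = \phi(0)$.
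\end{lemma}
\begin{proof}
  Let $\Psi$ be a primitive of $\phi$, which grows at most linearly on the closed strip. Since $\sinh^{2}((x \pm \ii\pi)/2) = -\cosh^{2}(x/2)$,
  \begin{equation}
    \E[\phi(\xi + \ii U)] = \int_{\mathbb{R}} \frac{\Psi(x + \ii\pi) - \Psi(x - \ii\pi)}{2\pi\ii} \frac{\dd x}{4\cosh^{2}(x/2)} = \frac{1}{2\pi\ii} \oint \frac{\Psi(z) \dd z}{4\sinh^{2}(z/2)},
  \end{equation}
  where the contour is the positively oriented boundary of the strip. The only singularity inside is at 0, where $4\sinh^{2}(z/2) = z^{2} + O(z^{4})$. The residue there is $\Psi'(0) = \phi(0)$.
\end{proof}

\end{document}
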